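# The Complexity of Markov Equilibrium with Few States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-player game with one state, an exact coarse correlated equilibrium (CCE) can be found by linear programming. We show that a second state makes the computation of a stationary Markov CCE PPAD-hard, for every fixed discount factor, even if that state is absorbing and pays nothing. It is PPAD-hard even to come within total variation distance $0.99$ of an exact equilibrium. More generally, for every $S\ge2$, we reduce End-of-Line instances of size $n$ to two-player games with $S$ states at accuracy $\epsilon=2^{-O(n/S)}/\mathrm{poly}(n)$. An algorithm with running time $(1/\epsilon)^{O(S)}$ times a polynomial, for fixed $S$, shows that this trade-off is optimal if End-of-Line requires exponential time. We also locate the boundary of tractability. If $k$ players influence the transitions, the problem is solvable in time polynomial in the input and $\log(1/\epsilon)$ when $k(S-1)\le1$, and is PPAD-hard otherwise. Previous hardness results for these games used polynomially many states.

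## 1 Introduction

Stochastic games [Sha53] add a state to repeated play, and they are the standard model of multi-agent reinforcement learning. With one state they are normal-form games. There, Nash equilibria are intractable [DGP09, CDT09], but CCE form an explicit polytope.

Daskalakis, Golowich and Zhang [DGZ22] showed that this advantage of CCE is lost for stationary Markov policies. They proved PPAD-hardness with two players, a constant discount factor and constant accuracy. Later work made the constant explicit [HN25] and extended the result to games in which one player controls all transitions [FKPP26].

Each of these reductions spends at least one state on every gate of a circuit. They therefore say nothing about games with a few states and many actions, which are the games closest to normal form. One might expect such games to be easy, since zero-sum stochastic games with a fixed number of states can be solved exactly in polynomial time [HKL+11]. We determine how many states the hardness theorem of [DGZ22] needs.

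**Overview of results.**

- Two players and two states suffice. With a single controller, three states suffice (Corollary 3.2). Both numbers are optimal (Theorem 4.1), which gives the classification in Table 1.
- States can be exchanged for bits of accuracy: $S$ states and $O(n/S+\log n)$ bits encode an End-of-Line instance of size $n$ (Theorem 3.1). High accuracy is unavoidable, because for fixed $S$ there is a fully polynomial approximation scheme (Theorem 4.2). If End-of-Line requires exponential time, the best exponent of $1/\epsilon$ in such a scheme is $\Theta(S)$.
- The difficulty is not confined to low-order digits of the policy. With two states, it is PPAD-hard to find a distribution that shares any constant fraction of its mass with an exact equilibrium (Theorem 3.4).

| | No controller | One controller | Two or more controllers |
|---|---|---|---|
| $S=1$ | Polynomial | Polynomial | Polynomial |
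| $S=2$ | Polynomial | **Polynomial** | **PPAD-hard** |
| fixed $S\ge3$ | Polynomial | **PPAD-hard** | **PPAD-hard** |

*Table 1: Computing an $\epsilon$-stationary CCE with at least two players and $\epsilon$ in binary. Bold entries are the contributions of this paper; the others follow from linear programming.*

Appendix A discusses earlier work and the origins of the techniques.

**Notation.** We write $t_+=\max\{t,0\}$ and $\mathrm{clip}(t)=t_+-(t-1)_+$. The distributions on a finite set $X$ form $\Delta(X)$. A function of actions is extended to distributions by taking expectations.

## 2 Problem Formulation & Preliminaries

### 2.1 Stochastic games

A game $\mathbb G$ has $m$ players, $S$ states, joint action set $\mathcal A=\prod_i\mathcal A_i$, rewards $r_i(s,a)\in[-1,1]$, transitions $P(s'|s,a)$, discount factor $\gamma\in(0,1)$ and initial distribution $\mu$. It is given by tables of rational numbers, of total bit length $|\mathbb G|$.

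The game has *at most $k$ controllers* if $P$ depends on $a$ only through the actions of some $k$ players. A *sink* is an absorbing state with zero rewards. Other states are *live*.

A stationary policy $\pi$ assigns a distribution $\pi(s)\in\Delta(\mathcal A)$ to each state. Its value functions are the unique solutions of
$$V_i^\pi(s)=(1-\gamma)\,r_i(s,\pi(s))+\gamma\sum_{s'}P(s'|s,\pi(s))\,V_i^\pi(s').\tag{1}$$

### 2.2 Equilibrium notions

We use the definitions of [DGZ22]. A *deviation* of player $i$ from $\pi$ is a policy $\pi'=\pi_i'\times\pi_{-i}$, where $\pi_{-i}$ is the marginal of $\pi$ on the other players. It suffices to consider deterministic stationary $\pi_i'$.

**Definition 2.1.** A stationary policy $\pi$ is an *$\epsilon$-stationary CCE* if $\mathbb E_{s\sim\mu}[V_i^{\pi'}(s)-V_i^\pi(s)]\le\epsilon$ for every player $i$ and every deviation $\pi'$ of that player. It is an *$\epsilon$-perfect CCE* if the same bound holds at each state separately.

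We prove lower bounds for the first, weaker notion and upper bounds for the second. An exact perfect equilibrium in product policies always exists [Fin64].

### 2.3 PPAD and End-of-Line

An End-of-Line instance consists of Boolean circuits $\mathrm{Suc},\mathrm{Pre}:\{0,1\}^\nu\to\{0,1\}^\nu$ of fan-in two. Its *size* $n$ is the number of gates, including inputs and outputs. There is an edge $u\to v$ if $u\ne v$, $\mathrm{Suc}(u)=v$ and $\mathrm{Pre}(v)=u$. Vertex $0$ has an outgoing edge and no incoming edge. A *solution* is any other vertex with exactly one incident edge. This problem defines PPAD [Pap94].

Call an instance *normal* if $\mathrm{Suc}(u)=u$ whenever $u$ has no outgoing edge, and $\mathrm{Pre}(u)=u$ whenever $u$ has no incoming edge. Making an instance normal increases its size by a constant factor.

## 3 PPAD-hardness results for games with few states

Throughout this section, $\gamma\in(0,1)$ is any fixed rational number.

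**Theorem 3.1.** *There are a constant $C$ and a polynomial-time algorithm with the following property. Given an End-of-Line instance of size $n$ and an integer $2\le S\le n$, the algorithm outputs a two-player $\gamma$-discounted game with $S$ states and a rational number*
$$\epsilon\ \ge\ 2^{-Cn/S}\,n^{-C},$$
*such that a solution of the instance can be computed in polynomial time from any $\epsilon$-stationary CCE. One of the states is a sink. If $S\ge3$, the game has a single controller.*

**Corollary 3.2.** *With $\epsilon$ in binary, computing an $\epsilon$-stationary CCE is PPAD-hard in two-player games with two states. It is also PPAD-hard in two-player single-controller games with three states.*

The two-state games have very simple dynamics. Each player has one marked action. The probability of avoiding the sink is proportional to the number of players who choose their marked action.

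**Corollary 3.3.** *Suppose that, for some $c_0>0$, End-of-Line cannot be solved in time $O(2^{c_0n})$. Then there is $c>0$ such that, for every fixed $S\ge2$, no algorithm computes $\epsilon$-stationary CCE of two-player $S$-state games in time $\mathrm{poly}(|\mathbb G|)\cdot(1/\epsilon)^{cS}$.*

Indeed, such an algorithm would solve End-of-Line in time $2^{cCn}\mathrm{poly}(n)$. The hypothesis is a sharp form of the exponential time hypothesis for PPAD [BPR16], which allows a polylogarithmic loss in the exponent. Under that weaker hypothesis, taking $S$ to be a small power of $n$ rules out running time $\mathrm{poly}(|\mathbb G|)\,2^{\mathrm{poly}(S)}(1/\epsilon)^{S^{1-c}}$ for every $c>0$.

The last result concerns distance to an exact equilibrium, called strong approximation in [EY10].

**Theorem 3.4.** *Fix $\delta\in(0,1)$. Given a two-player $\gamma$-discounted game with one live state $s$ and one sink, it is PPAD-hard to find $\sigma\in\Delta(\mathcal A)$ within total variation distance $1-\delta$ of $\pi(s)$ for some exact stationary CCE $\pi$.*

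### 3.1 Proof overview for Theorems 3.1 and 3.4

We place the entire circuit inside one stage game, and use states only to feed its outputs back to its inputs.

The stage game is zero-sum, apart from terms that a player cannot affect. Correlation is then harmless, since the marginals of a CCE form a saddle point. We choose the game so that its saddle points evaluate a piecewise-linear map $F$ at a parameter $x$.

The parameter is supplied by continuation values. A stationary policy draws fresh actions on each visit, so equation (1) multiplies a transition probability today by an expected reward tomorrow. We let the first factor depend on one player's action and the second on the opponent's. The result is a product of two marginals, which no correlation device can alter. Each such product enforces one coordinate of the equation $x=F(x)$. One live state carries two such products, one for each player.

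It remains to construct a hard map $F$ in dimension $\Theta(S)$ whose evaluation needs only $O(n/S+\log n)$ bits of precision. We make the End-of-Line circuits shallow, draw their graph in the plane, and fold each axis of the plane into several coordinates. For Theorem 3.4, one player is also made to display an error-correcting encoding of the answer.

## 4 Matching algorithms

Both algorithms allow any number of players, and treat $\gamma$ as part of the input. Let $\epsilon\in(0,1)$.

**Theorem 4.1.** *If $\mathbb G$ has at most $k$ controllers and $k(S-1)\le1$, an $\epsilon$-perfect CCE can be computed in time $\mathrm{poly}(|\mathbb G|,\log(1/\epsilon))$.*

**Theorem 4.2.** *If $\mathbb G$ has at most $k$ controllers, an $\epsilon$-perfect CCE can be computed in time*
$$\mathrm{poly}(|\mathbb G|)\cdot\Big(\frac{2S}{\epsilon}\log_2\frac2{1-\gamma}\Big)^{O(kS)}.$$

Thus the exponent in Corollary 3.3 is tight up to a constant factor. Moreover, unless PPAD has polynomial-time algorithms, Corollary 3.2 cannot hold at inverse-polynomial accuracy, even with $\gamma$ exponentially close to $1$. Padding the games of Corollary 3.2 with sinks and dummy players completes Table 1.

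**Corollary 4.3.** *Fix $m\ge2$, $S\ge1$ and $0\le k\le m$, and consider $m$-player games with $S$ states and at most $k$ controllers. With $\epsilon$ in binary, computing an $\epsilon$-stationary or $\epsilon$-perfect CCE takes polynomial time if $k(S-1)\le1$, and is PPAD-hard otherwise.*

## 5 Proofs for Section 3

Sections 5.1–5.3 turn End-of-Line into a fixed-point problem. Section 5.4 evaluates the resulting map in a zero-sum game, and Section 5.5 adds the feedback. Sections 5.6 and 5.7 prove the two theorems.

### 5.1 Shallow circuits

The first lemma is essentially due to Rubinstein [Rub16]. We include a proof of the form we need.

**Lemma 5.1.** *An End-of-Line instance of size $n$ reduces in polynomial time to a normal instance whose vertices have $O(n)$ bits and whose circuits have depth $O(\log n)$.*

*Proof.* Make the instance normal. Order the gates of $C_+=\mathrm{Pre}\circ\mathrm{Suc}$ and $C_-=\mathrm{Suc}\circ\mathrm{Pre}$ topologically. Both circuits have the same number $n'=O(n)$ of gates.

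The new vertices are triples $(u,\pm,t)$ with $0\le t\le n'$. A triple is encoded by $u$, the sign, $t$ in unary, and the values of the first $t$ gates of $C_\pm$ on input $u$, padded with zeros. All other strings are isolated. For each $u$, include the path
$$(u,-,n')\to\dots\to(u,-,0)\to(u,+,0)\to\dots\to(u,+,n').$$
Also include $(u,+,n')\to(v,-,n')$ whenever $\mathrm{Suc}(u)=v$ and $\mathrm{Pre}(v)=u$, allowing $u=v$.

A string is a valid encoding if $O(n)$ local conditions hold. A step along a path writes or erases at most one gate value. The existence of an edge of the last kind can be read from either endpoint, and the two endpoints contain the same gate values in different orders. Hence successors and predecessors are computable in depth $O(\log n)$.

The vertices with exactly one incident edge are $(u,+,n')$ where $u$ ends an original line, and $(v,-,n')$ where $v$ starts one. Finally, XOR every string with the encoding of $(0,-,n')$. ∎

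### 5.2 Drawing the graph in the plane

Take a normal instance and identify its vertices with $\{0,\dots,N-1\}$. The *cell* $(u,v)$ is the square $[u,u+1]\times[v,v+1]$. A *solution cell* is a cell $(v,v)$ with $v$ a solution.

Route each edge $u\to v$ from cell $(u,u)$ horizontally to $(v,u)$, and then vertically to $(v,v)$. The net flows rightward across the left side of cell $(u,v)$, and upward across its bottom side, are
$$H(u,v)=\mathbf 1[u\le \mathrm{Suc}(v)]-\mathbf 1[u\le v],\qquad U(u,v)=\mathbf 1[v\le u]-\mathbf 1[v\le \mathrm{Pre}(u)].$$
The same formulas give zero flow across the boundary of $[0,N]^2$. The net flow out of cell $(u,v)$ is
$$H(u+1,v)-H(u,v)+U(u,v+1)-U(u,v)=\mathbf 1[v=\mathrm{Pre}(u)]-\mathbf 1[u=\mathrm{Suc}(v)].\tag2$$
By normality, this vanishes except on solution cells and on the cell $(0,0)$.

Define a phase $\theta\in\mathbb R/\mathbb Z$ at the point $(u+\alpha,v+\beta)$ of a cell $(u,v)\ne(0,0)$ by
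$$\theta=-\alpha U(u,v)+\beta\big((1-\alpha)H(u,v)+\alpha H(u+1,v)\big).$$
On the cell $(0,0)$, set $\theta=\beta+(1-\alpha)(1-\beta)/2$. At a point shared by several cells, use any of them.

Define a label $\chi\in\{-1,1\}^2$ at each point. We set $\chi_1=1$ exactly when $\theta\in[3/8,7/8)$, and $\chi_2=1$ exactly when $\theta\in[1/8,5/8)$. Distances in the plane are in the maximum norm.

**Lemma 5.2.** *Let $q\in[0,N]^2$ be at distance more than $1/32$ from every solution cell. Then there are $i\in\{1,2\}$ and $\kappa\in\{-1,1\}$ such that:*

1. *$\chi_i=\kappa$ at all points within distance $1/32$ of $q$;*
2. *$q_i\ne N$ if $\kappa=1$, and $q_i\ne0$ if $\kappa=-1$.*

*Proof.* Consider a cell on which (2) vanishes. Modulo $1$, the phase on each vertical side is $\beta$ times the flow across that side. On each horizontal side it is $-\alpha$ times the flow. This also holds on the right and top sides of cell $(0,0)$, since $H(1,0)=1$ and $U(0,1)=0$. So $\theta$ is continuous away from solution cells.

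Its partial derivatives are bounded by $2$ and $1$. Within distance $1/32$ of $q$, it therefore differs from $\theta(q)$ by at most $3/32<1/8$. Condition 1 thus holds for the following directions:

| $\theta(q)$ | $[0,1/4]$ | $[1/4,1/2]$ | $[1/2,3/4]$ | $[3/4,1]$ |
|---|---|---|---|---|
| $(i,\kappa)$ | left, $(1,-1)$ | up, $(2,1)$ | right, $(1,1)$ | down, $(2,-1)$ |

Condition 2 matters only when $q$ is on the boundary of $[0,N]^2$.

- Outside cell $(0,0)$, the boundary has phase $0$. Both left and down are available, and one of them satisfies condition 2.
- At the origin the phase is $1/2$, and up is available.
- Elsewhere on the bottom of cell $(0,0)$, the phase is in $[0,1/2]$, giving left or up.
- Elsewhere on its left side, the phase is in $[1/2,1]$, giving right or down. ∎

For a grid point $p\in\{0,\dots,32N-1\}^2$, let $\chi[p]$ be the label at $(p+(\frac12,\frac12))/32$. It is determined by the five low bits of each coordinate, one call to each of Suc and Pre, and a constant number of comparisons. For the instances of Lemma 5.1, it is computable in depth $O(\log n)$.

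### 5.3 Folding the plane

**Definition 5.3.** A *rectifier circuit* of dimension $D$ has input $x\in[0,\infty)^D$ and gates $z_g=(\ell_g)_+$ for $g=1,\dots,K$. Here
$$\ell_g=1-x_g\quad(g\le D),\qquad \ell_g=\alpha_{g0}+\sum_{1\le h<g}\alpha_{gh}z_h\quad(g>D),$$
with rational coefficients. We put $\alpha_{gh}=0$ for $g\le D$. Write $z^x$ for the vector of gate values. The circuit has output gates $o_1,\dots,o_D$, and computes $F(x)=(z^x_{o_1},\dots,z^x_{o_D})$. Define, by backward recursion,
$$c_h=1+2\sum_{g>h}|\alpha_{gh}|\,c_g\qquad(1\le h\le K).\tag3$$
The circuit has *weight at most $W$* if $K$, $\sum_gc_g$, all $|\alpha_{gh}|$, and all gate values on all inputs are at most $W$.

**Lemma 5.4.** *Given an End-of-Line instance of size $n$ and an integer $1\le d\le n$, one can construct in polynomial time a rectifier circuit of dimension $2d$, a bound $W$ on its weight, and $\xi\in(0,1/8]$, such that:*

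1. *$W$ and $1/\xi$ are at most $2^{O(n/d)}\mathrm{poly}(n)$;*
2. *any rational $x$ with $\|F(x)-x\|_\infty\le\xi$ yields a solution in polynomial time.*

*Proof.* Apply Lemma 5.1. Add isolated vertices so that $32N=M^d$, where $M=2^b$ and $1\le b=O(n/d)$. Set $\xi=1/(4M)$ and $J=8d$. Correctness will use only $J\ge8d$.

The first gates provide $\min\{x,1\}$, and all outputs will lie in $[0,1]$. Replacing $x$ by $\min\{x,1\}$ leaves $z^x$ unchanged and does not increase $\|F(x)-x\|_\infty$. So assume $x\in[0,1]^{2d}$. Index its coordinates as $x_{i,l}$, with $i\in\{1,2\}$ and $1\le l\le d$.

**Decoding.** Order words over $\{0,\dots,M-1\}$ as follows. The empty word has index $0$. For a word $w$ of length $l$, let
$$\mathrm{ind}(e,w)=eM^l+\begin{cases}\mathrm{ind}(w)&e\text{ even},\\ M^l-1-\mathrm{ind}(w)&e\text{ odd}.\end{cases}$$
The first word is $(0,\dots,0)$ and the last is $(M-1,0,\dots,0)$. The index is obtained by complementing those digits whose predecessors have odd sum, so it is computable in depth $O(\log n)$.

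For each *sample* $j\in\{0,\dots,J-1\}$, put
$$y^j_{i,l}=\min\Big\{Mx_{i,l}+\frac j{4J},\,M\Big\},\qquad e^j_{i,l}=\min\{\lfloor y^j_{i,l}\rfloor,M-1\},\qquad p^j_i=\mathrm{ind}(e^j_{i,1},\dots,e^j_{i,d}).$$
Call $j$ *good* if every $y^j_{i,l}$ is at distance at least $1/(8J)$ from $\{1,\dots,M-1\}$. Each coordinate spoils at most one sample, so at most $2d$ samples are not good.

**The circuit.** For $t_0\in[0,1]$, the recursion $t_{h+1}=2t_h-4(t_h-\frac12)_+$ gives $t_h=\mathrm{dist}(2^ht_0,2\mathbb Z)$. Start it at $t_0=y^j_{i,l}/M$. If $j$ is good, then $|t_h-\frac12|\ge1/(8JM)$ for $0\le h<b$. Hence
$$\mathrm{clip}\big(\tfrac12+8JM(t_h-\tfrac12)\big)=\mathbf 1[t_h>\tfrac12].\tag4$$
These $b$ bits are the Gray code of $e^j_{i,l}$, and their prefix parities are its binary digits.

Feed the left-hand sides of (4) into a Boolean circuit of depth $O(\log n)$ for $p^j$ and $\chi[p^j]$. Simulate AND by $(u+v-1)_+$ and NOT by $(1-u)_+$. This yields a vector $\chi^j\in[-1,1]^2$, equal to $\chi[p^j]$ when $j$ is good.

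The same recursion computes
$$T(t)=\mathrm{clip}\big(2\,\mathrm{dist}(Mt,2\mathbb Z)-\tfrac12\big).$$
If $Mt$ is within $1/4$ of an integer $e$, then $T(t)=e\bmod2$. The outputs of the circuit are
$$F_{i,1}(x)=\mathrm{clip}\Big(x_{i,1}+\frac1J\sum_j\chi^j_i\Big),\qquad F_{i,l+1}(x)=T(x_{i,l})\quad(1\le l<d).$$

**Weight.** Store each $t_h$, each clipped quantity and each Boolean value in a gate of its own. The circuit then has polynomial size and depth $O(b+\log n)$. All coefficients and gate values are $O(JM)$.

By (3), $\sum_gc_g$ is the sum, over all directed paths, of the product of the numbers $2|\alpha_{gh}|$ along the path. Fan-ins and coefficients are $O(1)$, with two exceptions: the coefficients in (4), and the fan-in $O(J)$ of the average. A path meets each exception at most once. Therefore $\sum_gc_g\le2^{O(b)}\mathrm{poly}(n)$, which proves item 1.

**Correctness.** Suppose $\|F(x)-x\|_\infty\le\xi$. If $Mx_{i,l}$ is within $1/4$ of an integer $e$, then $Mx_{i,l+1}$ is within $1/4$ of $M(e\bmod 2)$. Since $M$ is even, all later $Mx_{i,l'}$ are within $1/4$ of $0$. This proves:

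> (∗) If $Mx_{i,l}$ is within $1/4$ of an integer $e$, then in every sample the digits after position $l$ form the first word if $e$ is even, and the last word if $e$ is odd.

We claim that the numbers $p_i^j$ differ by at most $1$ as $j$ varies. Take the first $l$ for which $Mx_{i,l}$ is within $1/4$ of some $e\in\{1,\dots,M-1\}$. If there is none, all samples have the same digits. Otherwise they agree before position $l$, have $e-1$ or $e$ at position $l$, and continue as in (∗). These two words are consecutive, which proves the claim.

Fix a good sample $j$, and define $q\in[0,N]^2$ by
$$q_i=\begin{cases}0&x_{i,1}\le\xi,\\ N&x_{i,1}\ge1-\xi,\\ (p_i^j+\frac12)/32&\text{otherwise}.\end{cases}$$
By (∗), every sample has $i$-th coordinate $0$ in the first case and $32N-1$ in the second. Together with the claim, this shows that every sample's label is taken within distance $1/32$ of $q$.

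Suppose $q$ is farther than $1/32$ from every solution cell, and take $(i,\kappa)$ from Lemma 5.2. Then
$$\frac\kappa J\sum_{j'}\chi^{j'}_i\ \ge\ 1-\frac{4d}J\ \ge\ \frac12 .$$
Since $|F_{i,1}(x)-x_{i,1}|\le\xi$, we get $x_{i,1}\ge1-\xi$ if $\kappa=1$, and $x_{i,1}\le\xi$ if $\kappa=-1$. Both contradict condition 2 of Lemma 5.2. We have shown, for all real inputs:

> (∗∗) If $\|F(x)-x\|_\infty\le\xi$ and $j$ is good, some solution lies within distance $2$ of $p^j_1/32$.

Testing these vertices for every $j$ proves item 2. ∎

### 5.4 Evaluating a circuit in a zero-sum game

For $Z:\mathcal A_1\times\mathcal A_2\to\mathbb R$, regarded as a payment from player 1 to player 2, and $\sigma\in\Delta(\mathcal A)$ with marginals $\sigma_1,\sigma_2$, put
$$\mathrm{gap}(\sigma;Z)=\max_{a_2}Z(\sigma_1,a_2)-\min_{a_1}Z(a_1,\sigma_2)\ \ge0.$$

Fix a rectifier circuit of weight at most $W$, and let $R=2KW$. Give both players the action set $\{0,\dots,K\}$, and define
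$$z_g(a_1)=R\cdot\mathbf 1[a_1=g],\qquad y_g(a_2)=R\cdot\mathbf 1[a_2=g]\qquad(1\le g\le K).$$
Under mixed strategies, $z$ and $y$ range over all nonnegative vectors with sum at most $R$. For $x\in[0,\infty)^D$, let
$$L^x(z,y)=\sum_gc_gz_g+\sum_gy_g\big(\ell_g(x,z)-z_g\big).$$
This function is affine in $z$ and in $y$ separately, so it defines a matrix game. Note that
$$L^x=L^0-\sum_{j\le D}x_jy_j.\tag5$$

**Lemma 5.5.** *For all $x\ge0$ and all $\sigma$, we have $\|z(\sigma)-z^x\|_1\le\mathrm{gap}(\sigma;L^x)$.*

*Proof.* Write $z=z(\sigma)$, $y=y(\sigma)$, $\ell_g=\ell_g(x,z)$ and $E_g=|z_g-z_g^x|$. Player 1 can play $z^x$, and $L^x(z^x,y)\le\sum_gc_gz_g^x$. Player 2 can play $y'_g=2c_g\mathbf 1[\ell_g>z_g]$. Since $z_g\ge0$,
$$L^x(z,y')=\sum_gc_g\big(z_g+2(\ell_g-z_g)_+\big)=\sum_gc_g\big((\ell_g)_++|z_g-(\ell_g)_+|\big).$$
Also $|(\ell_g)_+-z_g^x|\le\sum_{1\le h<g}|\alpha_{gh}|E_h$. Using this bound twice gives
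$$\mathrm{gap}(\sigma;L^x)\ge\sum_gc_g\Big(E_g-2\sum_{1\le h<g}|\alpha_{gh}|E_h\Big)=\sum_hE_h,$$
where the equality is (3). ∎

### 5.5 Feedback through continuation values

The next lemma takes the following rational data:

- a function $Z$ on $\mathcal A_1\times\mathcal A_2$;
- distinct pairs $(h_j,s_j)$, $1\le j\le D$, each consisting of a player and the name of a state;
- for each $j$, a function $\varphi_j\ge0$ of the action of player $h_j$, and a function $\psi_j$ of the other player's action;
- a number $B\ge1$ bounding $|Z|$, every $|\psi_j|$, and $\sum_j\varphi_j$.

For $\lambda\in\mathbb R^D$, put $Z^\lambda=Z+\sum_j(-1)^{h_j}\lambda_j\varphi_j$.

**Lemma 5.6.** *Let $\xi\in(0,1)$, $\eta=\gamma\xi/(20DB^3)$ and $\epsilon=(1-\gamma)\eta^2$. One can construct in polynomial time a two-player game with live states $\{s_1,\dots,s_D\}$, one sink, and controllers $\{h_1,\dots,h_D\}$, with the following property. If $\pi$ is an $\epsilon$-stationary CCE and $\lambda_j=\psi_j(\pi(s_j))$ for all $j$, then*
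$$\mathrm{gap}(\pi(s);Z^\lambda)\le\xi\quad\text{at every live state }s.$$

*Proof.* Let $\psi_{i,s}=\psi_j$ if $(i,s)=(h_j,s_j)$, and $\psi_{i,s}=0$ if there is no such $j$. For live states $s,s'$, set
$$r_i(s,a)=\frac{\psi_{i,s}(a_{-i})+(-1)^i\eta Z(a)}{2B},\qquad P(s'|s,a)=\frac\eta\gamma\sum_{j:\,s_j=s'}\varphi_j(a_{h_j}).$$
The rewards lie in $[-1,1]$, and these probabilities sum to at most $\eta B/\gamma\le1$. The remaining probability goes to the sink. Let $\mu$ be uniform on the live states.

Fix a player $i$ and put $\lambda_{i,s}=\psi_{i,s}(\pi(s))$. Let $\pi'$ be either $\pi$ or a deviation of player $i$, and put $\tilde V^{\pi'}=2BV_i^{\pi'}/(1-\gamma)$. The opponent has the same marginals under $\pi$ and $\pi'$. So at live states, (1) becomes
$$\tilde V^{\pi'}(s)=\lambda_{i,s}+\eta\,\mathbb E_{\pi'(s)}\Big[(-1)^iZ+\sum_j\varphi_j\,\tilde V^{\pi'}(s_j)\Big].\tag6$$
Since $\eta B\le1/2$, this gives $\|\tilde V^{\pi'}\|_\infty\le3B$, and then $|\tilde V^{\pi'}(s)-\lambda_{i,s}|\le4\eta B^2$. Substituting into (6),
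$$\Big|\tilde V^{\pi'}(s)-\lambda_{i,s}-\eta\,\mathbb E_{\pi'(s)}\Big[(-1)^iZ+\sum_j\lambda_{i,s_j}\varphi_j\Big]\Big|\le4\eta^2B^3.\tag7$$
If $h_j=i$, then $\lambda_{i,s_j}=\lambda_j$. If $h_j\ne i$, then $\varphi_j$ depends only on the opponent's action. Hence the function inside the expectation in (7) differs from $(-1)^iZ^\lambda$ by a function of the opponent's action alone.

Let
$$\Delta_i(s)=\max_{a_i}\,(-1)^iZ^\lambda(a_i,\pi_{-i}(s))-(-1)^iZ^\lambda(\pi(s)),$$
and let $\pi'$ use a maximizing action at every live state. By (7),
$$\tilde V^{\pi'}(s)-\tilde V^\pi(s)\ge\eta\Delta_i(s)-8\eta^2B^3.$$
The $\mu$-average of the left side is at most $2B\eta^2$. Therefore $\mathbb E_\mu\Delta_i\le10\eta B^3$.

An individual $\Delta_i(s)$ may be negative. However, $\Delta_1(s)+\Delta_2(s)=\mathrm{gap}(\pi(s);Z^\lambda)\ge0$, because the two terms involving the joint distribution cancel. There are at most $D$ live states, so each gap is at most $20D\eta B^3\le\xi$. ∎

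### 5.6 Completion of proof of Theorem 3.1

Let $d=\max\{1,\lfloor(S-1)/2\rfloor\}$ and $D=2d$. Take the circuit and $\xi$ from Lemma 5.4, and the games $L^x$ from Section 5.4. We apply Lemma 5.6 in one of two ways. Below, $\pi$ is an $\epsilon$-stationary CCE of the resulting game, and $x_j=z_{o_j}(\pi(s_j))\ge0$.

**Case 1: $S\ge3$.** Use distinct states $s_1,\dots,s_D$, and take
$$Z=L^0,\qquad h_j=2,\qquad\varphi_j=y_j,\qquad\psi_j=-z_{o_j}.$$
Only player 2 controls transitions. Add a sink if necessary to reach $S$ states. We have $\lambda=-x$, so $Z^\lambda=L^x$ by (5).

**Case 2: $S=2$.** Here $D=2$. Use $s_1=s_2=s$, and take
$$Z=L^0-y_1z_{o_1},\qquad(h_1,\varphi_1,\psi_1)=(1,\,z_{o_1},\,-y_1),\qquad(h_2,\varphi_2,\psi_2)=(2,\,y_2,\,-z_{o_2}).$$
Write $\bar z=z(\pi(s))$ and $\bar y=y(\pi(s))$. Then
$$Z^\lambda(z,y)=L^0(z,y)-y_1z_{o_1}+\bar y_1z_{o_1}-x_2y_2 .$$
Since $\bar z_{o_1}=x_1$, equation (5) gives, for all $y$ and $z$,
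$$Z^\lambda(\bar z,y)=L^x(\bar z,y)+x_1\bar y_1,\qquad Z^\lambda(z,\bar y)=L^x(z,\bar y)+x_1\bar y_1 .$$
Thus $\mathrm{gap}(\pi(s);Z^\lambda)=\mathrm{gap}(\pi(s);L^x)$.

In both cases, $\mathrm{gap}(\pi(s_j);L^x)\le\xi$ for every $j$. Lemma 5.5, applied at $s_j$, gives $|x_j-F_j(x)|\le\xi$. Lemma 5.4 then recovers a solution from $x$.

The game has polynomially many actions, and its entries have polynomial bit length. We may take $B=\mathrm{poly}(W)$. Since $d\ge S/4$,
$$1/\epsilon\le\mathrm{poly}(W,1/\xi)\le2^{O(n/S)}\mathrm{poly}(n).\qquad∎$$

### 5.7 Proof of Theorem 3.4

We use list decoding [GS99]: given at most $P$ distinct points of $\mathbb F_Q^2$, one can list, in time polynomial in $P$, $Q$ and $e$, all polynomials of degree at most $e$ passing through more than $\sqrt{2eP}$ of them.

**Construction.** Use the circuit of Lemma 5.4 with $d=1$ and $J=\lceil16/\delta\rceil$. At most two samples are not good. Choose a prime $Q>1024\,bJ/\delta^3$ of polynomial magnitude. Let $f_j\in\mathbb F_Q[X]$ be the polynomial whose coefficients are the $2b$ bits of $p^j$.

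Put $I=\{0,\dots,J-1\}\times\mathbb F_Q$. Extend the Boolean part of the circuit by a gate $g(t,c)$ for each $t=(j,u)\in I$ and $c\in\mathbb F_Q$. Its value lies in $[0,1]$, and equals $\mathbf 1[f_j(u)=c]$ if $j$ is good. The extended circuit has polynomial size and weight $2^{\mathrm{poly}(n)}$.

Take the data of Case 2 for this circuit, and enlarge the actions. Player 2 additionally chooses $(t,c)\in I\times\mathbb F_Q$, and player 1 additionally chooses $t'\in I$. Add $\omega Y$ to $Z$, where
$$Y=z_{g(t,c)}(a_1)-8|I|\cdot\mathbf 1[t=t'],\qquad\omega=\frac{\xi}{4(R+8|I|)}.$$
Apply Lemma 5.6 with tolerance $\omega\delta/16$ in place of $\xi$. Let $\pi$ be an exact stationary CCE of the resulting game.

**Structure of $\pi$.** We have $|\omega Y|\le\xi/4$ and $\omega\delta/16\le\xi/2$. So the original action coordinates have gap at most $\xi$ in the original game $Z^\lambda$. As in Case 2, $\|\bar z-z^x\|_1\le\xi\le1/8$. In particular, (∗∗) applies, and every $\bar z_{g(t,c)}$ lies in $[0,2]$.

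Consider the product of the two players' marginals under $\pi(s)$. By the gap bound, neither player can improve the expectation of $Y$ by more than $\delta/16$ by changing only the new coordinates. Let $m_1$ and $m_2$ be the laws of $t'$ and $t$. Player 1 can move to a maximizer of $m_2$, and player 2 can move to a minimizer of $m_1$. These two deviations give
$$8|I|\big(\max_tm_2(t)-\langle m_1,m_2\rangle\big)\le1,\qquad 8|I|\big(\langle m_1,m_2\rangle-1/|I|\big)-2\le1 .$$
Hence $m_2(t)\le2/|I|$ for every $t$.

Call a pair $((j,u),c)$ *correct* if $j$ is good and $c=f_j(u)$. Samples that are not good have total mass at most $4/J\le\delta/4$. On a good sample, replacing a wrong $c$ by $f_j(u)$ gains at least $1/2$ in the expectation of $Y$. Such wrong pairs therefore have mass at most $\delta/8$. In total, incorrect pairs have mass at most $\delta/2$.

**Decoding.** Let $\sigma$ be within distance $1-\delta$ of $\pi(s)$. Let $\rho$ and $\hat\rho$ be the laws of $(t,c)$ under $\pi(s)$ and $\sigma$. Then $\sum\min\{\rho,\hat\rho\}\ge\delta$, and correct pairs contribute at least $\delta/2$ to this sum.

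Call a pair *heavy* if its $\hat\rho$-mass is at least $\delta/(4|I|)$. There are at most $|I|$ correct pairs, so those that are not heavy contribute at most $\delta/4$. Each pair contributes at most $2/|I|$. Thus at least $\delta|I|/8$ correct pairs are heavy, and at least $\delta Q/8$ of them belong to a single good sample $j$.

There are at most $4JQ/\delta$ heavy pairs, and the choice of $Q$ gives
$$\delta Q/8>\sqrt{2\cdot2b\cdot4JQ/\delta}.$$
List decoding the heavy pairs of each sample therefore produces a list containing $f_j$, and hence $p^j$. By (∗∗), testing the vertices near each candidate finds a solution. ∎

## 6 Proofs for Section 4

Call $\pi$ *myopically stable* for player $i$ if $r_i(s,a_i,\pi_{-i}(s))\le r_i(s,\pi(s))$ for all $s$ and $a_i$. These constraints are linear in $\pi$. If player $i$ cannot affect transitions, they imply that no deviation of $i$ is profitable.

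### 6.1 Proof of Theorem 4.1

If $S=1$ or $k=0$, compute a CCE of the reward game at each state by linear programming.

Otherwise, let the states be $0$ and $1$, and let player 1 be the controller. For $w\in[-2,2]$, define the *$w$-game* at $s$. Player 1 receives $(1-\gamma)r_1(s,a)+\gamma wP(1|s,a)$, and every other player $i$ receives $r_i(s,a)$. A linear program gives a policy $\pi^w$ that is a CCE of the $w$-game at both states. Changing $w$ to $w'$ changes player 1's gain from any fixed action by at most $|w-w'|$.

Put $\Phi(\pi)=V_1^\pi(1)-V_1^\pi(0)\in[-2,2]$ and $\alpha=(1-\gamma)\epsilon/2$. Bisection, started from $-2$ and $2$, finds $w_0<w_1\le w_0+\alpha$ with
$$\Phi(\pi^{w_0})\ge w_0,\qquad\Phi(\pi^{w_1})\le w_1.$$
For $t\in[0,1]$, let $\pi_t=(1-t)\pi^{w_0}+t\pi^{w_1}$ and $w_t=(1-t)w_0+tw_1$. The policy $\pi_t$ is myopically stable for all players other than 1. Player 1 gains at most $\alpha$ against it in the $w_t$-games.

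Subtracting two instances of (1) gives
$$\|V_1^\pi-V_1^{\pi'}\|_\infty\le\frac{\max_s\|\pi(s)-\pi'(s)\|_1}{1-\gamma}.$$
Hence $t\mapsto\Phi(\pi_t)-w_t$ is $5/(1-\gamma)$-Lipschitz. It is nonnegative at $0$ and nonpositive at $1$. A second bisection finds $t$ with $|\Phi(\pi_t)-w_t|\le\alpha$.

Player 1 now gains at most $2\alpha$ in the $\Phi(\pi_t)$-games. This says that, for all $s$ and $a_1$,
$$(1-\gamma)r_1(s,a_1,\pi_{t,-1}(s))+\gamma\sum_{s'}P(s'|s,a_1,\pi_{t,-1}(s))V_1^{\pi_t}(s')\le V_1^{\pi_t}(s)+2\alpha.$$
Iterating bounds the gain of every deviation by $2\alpha/(1-\gamma)=\epsilon$. Both bisections take $O(\log\frac2{(1-\gamma)\epsilon})$ steps. ∎

### 6.2 Proof of Theorem 4.2

Put $\alpha=\epsilon/(18S)$ and $\beta=\gamma/(1-\gamma)$. For a nonnegative $S\times S$ matrix $M$, define
$$(\Lambda_Mv)(s)=\sum_{s'}M(s,s')\big(v(s)-v(s')\big).$$
Equation (1) says that $V_i^\pi=(I+\Lambda_M)^{-1}r$, where $M(s,s')=\beta P(s'|s,\pi(s))$ and $r(s)=r_i(s,\pi(s))$.

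By the matrix-forest theorem [CA02], the determinant of $I+\Lambda_M$ and the entries of its adjugate are polynomials in $M$ of degree at most $S-1$ with nonnegative coefficients. Since $\Lambda_M\mathbf 1=0$, the inverse $(I+\Lambda_M)^{-1}$ is a stochastic matrix.

If the entries of $M$ are multiplied by factors in $[1-\alpha,1+\alpha]$, each entry of the inverse changes by a factor of at most $\big(\frac{1+\alpha}{1-\alpha}\big)^{S-1}\le1+4S\alpha$. So the perturbed matrix $M'$ satisfies
$$\|(I+\Lambda_{M'})^{-1}r-(I+\Lambda_M)^{-1}r\|_\infty\le4S\alpha\qquad\text{whenever }\|r\|_\infty\le1.\tag8$$

**Candidate values.** Given $V\in[-1,1]^S$, sort its entries and round the smallest to a multiple of $\alpha$. Round each gap between consecutive entries down to the set
$$\{0\}\cup\{\alpha(1-\gamma)(1+\alpha)^l:l=0,1,\dots\}.$$
The resulting vector $w$ satisfies $\|w-V\|_\infty\le4S\alpha$ and, for all $s,s'$,
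$$\big|(V(s')-V(s))-(w(s')-w(s))\big|\le\alpha|w(s')-w(s)|+S\alpha(1-\gamma).\tag9$$
Enumerate the order, the smallest entry and the gaps for each controller. This gives $\big(\frac{2S}\epsilon\log_2\frac2{1-\gamma}\big)^{O(kS)}$ tuples $(w_i)$.

**The linear program.** For each tuple, define
$$Q_i^\pm(s,a)=r_i(s,a)+\beta\sum_{s'}P(s'|s,a)\big(w_i(s')-w_i(s)\pm\alpha|w_i(s')-w_i(s)|\big).$$
Search for a policy $\pi$ that is myopically stable for the non-controllers and satisfies, for every controller $i$ and all $s,a_i$,
$$Q_i^+(s,\pi(s))\ge w_i(s)-5S\alpha,\qquad Q_i^-(s,a_i,\pi_{-i}(s))\le w_i(s)+5S\alpha.\tag{10}$$

At least one of these programs is feasible. Take an exact perfect equilibrium in product policies and round its values. It is myopically stable for the non-controllers. For the controllers, its Bellman equations and optimality inequalities, together with (9), give (10).

Conversely, let $\pi$ be feasible and let $i$ be a controller. Multiply each entry $\beta P(s'|s,\pi(s))$ by $1+\alpha\,\mathrm{sign}(w_i(s')-w_i(s))$ to obtain $M'$. The first inequality of (10) becomes
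$$(I+\Lambda_{M'})w_i\le r+5S\alpha\mathbf 1.$$
Applying the stochastic inverse and (8) gives $w_i\le V_i^\pi+9S\alpha\mathbf 1$.

For any deviation $\pi'$, the second inequality of (10) and the opposite perturbation give $w_i\ge V_i^{\pi'}-9S\alpha\mathbf 1$. Every deviation therefore gains at most $18S\alpha=\epsilon$ at every state. ∎

## A Related Work

**Stationary equilibria.** Hardness in turn-based games was proved in [DGZ22] for two players and in [JMS22] for many players. Hansen and Nie [HN25] simplified the two-player reduction, and Farina et al. [FKPP26] treated a single controller. In [DGZ22] and [FKPP26], constant-accuracy hardness of the non-perfect notion assumes the PCP-for-PPAD conjecture. A proof of that conjecture is given in the preprint [OAI26]; we do not use it. For membership in PPAD, see [DLM+21].

The two-player reductions above use binary actions and many states, and reach constant accuracy. Ours uses many actions and few states. Theorem 4.2 explains why the two kinds of result cannot be combined.

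**Fixed points and low-rank games.** The closest technique is that of Mehta [Meh14]. She proved that planar piecewise-linear fixed points are PPAD-hard, evaluated circuits by a parametrized linear program with rapidly decreasing costs, and deduced hardness of Nash equilibria in bimatrix games of rank three. Section 5.4 is a bounded, quantitative version of her program. Hardness for rank two has been announced by Chen and Paparas (see [AGM+21]), and we make no claim to it. CCE of all these bimatrix games are easy to compute. Lemma 5.6 is the step that makes the feedback withstand correlation, by splitting it across two rounds. The behavior of CCE in strategically zero-sum games goes back to [MV78].

Planar drawings of End-of-Line are due to [CD09], and folding a grid into more dimensions to [CDT09]. Averaging over shifted samples comes from [DGP09, CDT09]. We rebuild these steps in Sections 5.2 and 5.3 because Theorem 3.1 needs a bound on the circuit's weight, and not only on its size. The use of list-decodable codes to recover a witness from a small part of its encoding follows [KS99].

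**Algorithms.** The bisection in Theorem 4.1 is analogous to the algorithm for rank-one games [AGM+21]. Theorem 4.2 follows the familiar plan of guessing values and solving a linear program. Its logarithmic dependence on $1/(1-\gamma)$ comes from a multiplicative perturbation bound of the kind proved in [Sol03] and used in [FM13].
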